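# Budget-Constrained Bandits over Several Heavy-Tailed Resources

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandits in which each pull consumes random amounts of several resources, and in which rewards and costs have only a moment of order $p\in(1,2]$. Regret is measured against the optimal adaptive policy. For generic means and every direction of the budget vector, we determine the exact exponent at which regret grows with the budget $B$. The exponent is $2-p$ if the linear relaxation mixes arms. If the relaxation uses one arm, the exponent is $2/p-1$, $(3-2p)^+$ or $0$, according to whether another arm has a better reward rate on a binding resource, only on slack resources, or on none. Thus a finite variance always suffices for $O(\log B)$ regret, it is necessary when arms must be mixed, and a second threshold appears at $p=3/2$. One re-solving algorithm attains all four rates. The lower bounds hold even when all means are known, because they come from the order of the pulls.

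## 1 Introduction

In a budget-constrained bandit problem, each pull earns a random reward and uses a random amount of resources, and play stops when a resource runs out. In scheduling and communication these amounts are often heavy-tailed, with infinite variance (Harchol-Balter, 2000; Jelenković and Tan, 2013). Cayci, Eryilmaz and Srikant (2020) showed that, for one resource, moments of order $2+\gamma$ suffice for logarithmic regret. For rewards, any moment of order $p>1$ is enough (Bubeck et al., 2013). Robust estimators learn mean costs as easily as mean rewards, so one might expect the same to hold for costs.

We show that this fails once there is a second constraint, even if it is only a time horizon. Suppose that the best plan pulls two arms, each on the order of $B$ times. A bound on the $p$-th moment allows either arm to exhaust the budget in one pull with probability of order $B^{-p}$. The oracle pulls the riskier arm last. A learner cannot tell which arm that is, because the first evidence ends the game. The event occurs with probability of order $B^{1-p}$, and the wrong order then forfeits reward of order $B$. We determine how much this effect costs at every budget direction.

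### 1.1 Main Contributions

1. **Exact regret exponents:** We give an algorithm with regret $O(\log B+B^\rho)$, where $\rho$ is one of four explicit functions of $p$ (Section 4). We prove a matching $\Omega(B^\rho)$ lower bound whenever $\rho>0$ (Section 5).

2. **Sharp moment conditions:** Depending on the means and the budget direction, logarithmic regret is attainable exactly when $p\ge2$, exactly when $p\ge 3/2$, or for all $p>1$. Below the threshold, every algorithm has polynomial regret on a residual set of fixed instances.

3. **A comparison with the true oracle:** With infinite variance, the linear relaxation can differ from the optimal value by far more than the regret. We bound the optimality gap of a re-solving policy in terms of the budget that remains when it *first changes arms* (Section 3). This inequality is used in both the upper and the lower bounds.

### 1.2 Related Work

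The closest work is Cayci et al. (2020), whose stopping convention and benchmark we adopt. They treat one resource, allow negative costs, and assume more than two moments of the costs.

Bandits with several knapsack constraints were introduced by Badanidiyuru et al. (2013). Logarithmic regret was obtained by Flajolet and Jaillet (2015), Li et al. (2021), Sankararaman and Slivkins (2021), and Kumar and Kleinberg (2022). These results assume bounded costs and, for random consumption under several constraints, some form of non-degeneracy.

For heavy-tailed rewards, logarithmic regret is attainable under a known moment bound (Bubeck et al., 2013; Agrawal et al., 2021). Obstructions arise when that bound is unknown (Genalti and Metelli, 2026). Our lower bounds hold when both the bound and the means are known. Unobserved tails also drive the impossibility result of Nishihara et al. (2016) for extreme bandits, which have a different objective.

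Choosing the action with the largest planned count, and charging its disagreements with a hindsight optimum, is the compensated coupling of Vera and Banerjee (2021); see also Arlotto and Gurvich (2019). Proposition 1 adapts that idea to costs that are heavy-tailed and are seen only after the decision. The lower bound uses the interchange argument of Smith (1956).

## 2 System Setup

There are $K$ arms and $d$ resources. Each pull of arm $k$ produces an independent reward–cost pair $(R,X)\in\mathbb R\times\mathbb R_+^d$ with law $P_k$. Its coordinates may be arbitrarily dependent. The means are $r_k>0$ and $\mu_k\in(0,\infty)^d$, and we write $\theta=(r,\mu)$. Throughout, $|\cdot|$ is the $\ell_1$ norm and $e_i$ is a unit vector.

Fix $p\in(1,2]$ and $u>0$. Let $\mathcal P(\theta)$, assumed nonempty, be the set of instances $P=(P_k)$ with means $\theta$ and
$$\mathbb E_{P_k}(|R|+|X|)^p<u\qquad\text{for all }k.$$

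A policy $\pi$ chooses arms $I_1,I_2,\ldots$ using past observations and independent randomness. Starting from a budget $b\ge0$, let $b_t$ be the budget left after $t$ pulls. The game ends at $N=\min\{t:b_t\not\ge0\}$, and the last reward is kept. Define
$$J_\pi(b)=\mathbb E\sum_{t\le N}r_{I_t},\qquad V(b)=\sup_\pi J_\pi(b),\qquad \mathrm{Reg}_\pi(b)=V(b)-J_\pi(b).$$
By Wald's identity, $J_\pi(b)$ is the expected total reward. The supremum is taken with $P$ known. All values are zero if $b\not\ge0$. We study $b=B\beta$ for a fixed direction $\beta\in(0,\infty)^d$ as $B\to\infty$.

The *size* of a budget is $s(b)=(\min_j b(j))^+$. Writing $\mu x=\sum_kx_k\mu_k$, the linear relaxation is
$$\varphi(b)=\max\{r\cdot x:\ x\ge0,\ \mu x\le b\}.\tag{1}$$

**Assumption 1.** For every $b\ge0$, problem (1) has a unique solution $x^*(b)$.

This holds for almost every $\theta$. Indeed, for fixed $\mu$ the feasible polytopes have finitely many edge directions, and it suffices that $r$ is orthogonal to none of them. The assumption places no restriction on $\beta$.

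Resource $j$ is *binding* if its constraint is tight at $x^*(\beta)$. When $x^*(\beta)$ uses a single arm $a$, we call $j$ *contested* if $r_k/\mu_k(j)>r_a/\mu_a(j)$ for some $k$.

**Definition 1 (Regret Exponent).** The exponent $\rho=\rho(\theta,\beta,p)$ is given by the following table.

| Regime | Condition | $\rho$ | $\rho=0$ when |
|---|---|---|---|
| Mixed | $x^*(\beta)$ uses at least two arms | $2-p$ | $p=2$ |
| Critical | One arm; a contested resource is binding | $2/p-1$ | $p=2$ |
| Exposed | One arm; contested resources exist, and none is binding | $(3-2p)^+$ | $p\ge3/2$ |
| Dominant | One arm; no resource is contested | $0$ | always |

For example, take $r=(1,1)$, $\mu_1=(1,2)$, $\mu_2=(2,1)$ and $\beta=(1,t)$ with $t\ge1$. The problem is mixed for $t<2$, critical for $t=2$, and exposed for $t>2$.

The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $\theta,\beta,p,u$ and the parameter $\gamma$ of Definition 2.

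## 3 Approximations of the Oracle

**Definition 2 (Faithful Policy).** For $\gamma>0$, a policy is *$\gamma$-faithful* if, at each remaining budget $b$, it pulls an arm $k$ with $x_k^*(b)\ge\gamma s(b)$. A *rule* is a policy whose choice is a Borel function of the remaining budget.

Pulling the largest coordinate of $x^*(b)$ is a faithful rule for some $\gamma>0$.

We draw the outcomes of each arm in advance and call this sequence its *stream*. Under any policy, the unused entries are independent of the history and retain their original law. Let $S_k(t)$ be the total cost of the first $t$ entries of stream $k$, and put $S(n)=\sum_kS_k(n_k)$ for $n\in\mathbb Z_+^K$. For $b\in\mathbb R^d$, define the penalized hindsight value
$$W(b)=\sup_{n\in\mathbb Z_+^K}\big\{r\cdot n-\Lambda\,|(S(n)-b)^+|\big\},\tag{2}$$
where the constant $\Lambda$ is fixed in Appendix A. Let $\psi(s)=(1+s)^{2-p}$ for $p<2$, and $\psi(s)=\log(2+s)$ for $p=2$.

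**Proposition 1 (Optimality Gap for Faithful Policies).** *For every $b\ge0$ and every $\gamma$-faithful policy $\pi$,*
$$V(b)-C\le \mathbb EW(b)\le J_\pi(b)+C\psi(s(b)).$$
*This remains true if the actual mean costs are within a sufficiently small distance $\delta_0(\theta,\gamma)$ of $\mu$, with faithfulness still defined by $\theta$.*

*Proof.* See Appendix B. ∎

This bound is too weak when the relaxation uses one arm. The hindsight optimum can stop using that arm just before a large cost, which the oracle cannot do. The next result removes this advantage.

Fix an arm $a$ and a faithful rule, and let $U(b)$ be the value of the rule. Put $\bar b_t=b-S_a(t)$ and
$$\tau=\min\{t\ge0:\ \bar b_t\not\ge0\ \text{ or the rule does not choose $a$ at }\bar b_t\}.$$
Run an arbitrary policy $\pi$ on the same streams. Let $n$ be its vector of pull counts just before its last pull. Let $T$ be its total number of pulls of arms other than $a$, counting the last pull if it is one of them.

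**Proposition 2 (First-Switch Inequality).** *If $p<2$, then for every $b\ge0$ and every policy $\pi$,*
$$J_\pi(b)\le U(b)+C\,\mathbb E\psi(s(\bar b_\tau))-c\,\mathbb E\big[T\,\mathbf 1\{n_a<\tau\}\big].\tag{3}$$
*In particular, $V(b)-U(b)\le C\,\mathbb E\psi(s(\bar b_\tau))$.*

*Proof.* See Appendix C. The idea is that a policy which replaces some of the first $\tau$ pulls of $a$ by $T$ other pulls typically loses order $T$. Large costs can refund only order $T^{2-p}$ in expectation. ∎

## 4 Algorithm for Unknown Distributions

Faithfulness requires only constant accuracy in the means. Algorithm `RESOLVE-M` therefore has two phases. It knows $p$, $u$ and the budget.

**Exploration.** Let $h=\lceil8\log(K(d+1)B)\rceil$. In round $\ell=1,2,\ldots$, do the following.

1. Bring the number of samples of each arm to $2^\ell h$. Estimate each coordinate of $\theta$ by the median of $h$ block means, obtaining $\hat\theta$.
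2. Form the $\ell_\infty$ box around $\hat\theta$ of radius $\varepsilon_\ell=(32u\,2^{\ell(1-p)})^{1/p}$. If it contains a point with a nonpositive coordinate, go to the next round.
3. Let $\hat k(b)$ index the largest coordinate of a solution of (1) under $\hat\theta$, breaking all ties lexicographically.
4. Stop exploring if $x_{\hat k(b)}\ge|x|/(2K)$ for every $b\ge0$, every parameter in the box, and every solution $x$ of (1) under that parameter.

**Re-solving.** Pull $\hat k(b_t)$ until the game ends.

**Theorem 1 (Regret Upper Bound for `RESOLVE-M`).** *Under Assumption 1, for every $\beta\in(0,\infty)^d$, every $P\in\mathcal P(\theta)$ and every $B\ge2$,*
$$\mathrm{Reg}(B\beta)\le C\,(\log B+B^\rho).$$

*Proof.* See Appendix D. ∎

**Remark 1.** The exponents describe the budget left at the first switch.

- In the mixed regime, it has size of order $B$.
- In the critical regime, it has the size $B^{1/p}$ of the fluctuations, which gives $(B^{1/p})^{2-p}$.
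- In the exposed regime, a switch requires a deviation of order $B$. This has probability $O(B^{1-p})$, which gives $B^{1-p}B^{2-p}$.

**Remark 2.** We make no efficiency claim for the test in step 4. One may instead stop at a fixed round $\ell(B)\to\infty$ with $2^{\ell(B)}\le\log B$. This version solves one linear program per pull and needs neither $p$ nor $u$. The same proof bounds its regret by $O(2^{\ell(B)}\log B+B^\rho)$.

## 5 Regret Lower Bound for Admissible Policies

Equip $\mathcal P(\theta)$ with the distance
$$\operatorname{dist}(P,Q)=\sum_k\int(1+|z|^p)\,d|P_k-Q_k|(z),$$
which controls both total variation and $p$-th moments. The set $\mathcal P(\theta)$ is open in the complete metric space of instances with means $\theta$ and finite $p$-th moments. Hence every *residual* subset, meaning one that contains a countable intersection of dense open sets, is dense.

The policies in this section may know $\theta,\beta,p,u$ and $B$.

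**Theorem 2 (Regret Lower Bound).** *Suppose that Assumption 1 holds and $\rho>0$.*

1. *For every nonempty open set $\mathcal O\subset\mathcal P(\theta)$,*
$$\liminf_{B\to\infty}\ B^{-\rho}\,\inf_\pi\sup_{Q\in\mathcal O}\mathrm{Reg}^Q_\pi(B\beta)>0.$$
2. *For every family of policies $(\pi_B)$ and every positive function $g(B)=o(B^\rho)$, a residual set of fixed instances $P\in\mathcal P(\theta)$ satisfies*
$$\limsup_{B\to\infty}\ \mathrm{Reg}^P_{\pi_B}(B\beta)/g(B)=\infty.$$

*Proof.* See Appendix E. ∎

**Corollary 1 (Sharp Moment Conditions).** *Under Assumption 1, some algorithm has $O(\log B)$ regret on every instance in $\mathcal P(\theta)$ if and only if $\rho=0$. Otherwise, the minimax regret over $\mathcal P(\theta)$ is $\Theta(B^\rho)$.*

*Proof.* Combine Theorems 1 and 2, taking $g(B)=\log B$. ∎

**Remark 3 (Time Horizons).** A horizon is a resource with deterministic unit cost. The construction for the mixed regime changes only one resource, which can be chosen freely. The construction for the exposed regime changes only one contested resource. Both thresholds therefore occur with a horizon and a single heavy-tailed budget. With bounded rewards, discarding the last reward changes all values by $O(1)$, so the exponents do not depend on that convention.

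## 6 Conclusions

With several constraints, heavy-tailed costs are harder than heavy-tailed rewards. The means determine how often to pull each arm, but the best order depends on events too rare to observe. We determined the resulting regret exponent for every budget direction, and found moment thresholds at $2$ and $3/2$.

Our results assume nonnegative costs with positive means, together with Assumption 1. We do not identify leading constants. The lower bounds concern moment classes and do not exclude faster rates when the tails belong to a known parametric family.

## Appendix A: Preliminaries

Write $\mu_{\min}=\min_{k,j}\mu_k(j)$ and $r_{\max}=\max_kr_k$.

**Lemma 1.** *For every sufficiently large $\Lambda$, and all $b,b',x\ge0$:*

- *(a) $c\,s(b)\le|x^*(b)|\le C\,s(b)$.*
- *(b) $r\cdot x-\Lambda|(\mu x-b)^+|\le\varphi(b)-c|x-x^*(b)|$.*
- *(c) $|x^*(b)-x^*(b')|\le C|b-b'|$.*
- *(d) $x^*(b-\mu y)=x^*(b)-y$ whenever $0\le y\le x^*(b)$.*

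*Proof.* Every feasible point has norm at most $s(b)/\mu_{\min}$, and using one arm gives $\varphi(b)\ge c\,s(b)$. This proves (a).

Hoffman's theorem states that, for a fixed matrix $G$, the distance from $x$ to any nonempty set $\{z:Gz\le g\}$ is at most $h_G|(Gx-g)^+|$, where $h_G$ does not depend on $g$. Apply it to the constraints of (1) together with $r\cdot z\ge\varphi(b)$. With $v=|(\mu x-b)^+|$, this gives
$$|x-x^*(b)|\le h_G\big(v+(\varphi(b)-r\cdot x)^+\big).$$
If $r\cdot x\ge\varphi(b)$, it follows that $r\cdot x-\varphi(b)\le|r|h_Gv$. Hence in all cases
$$(\varphi(b)-r\cdot x)^+\le\varphi(b)-r\cdot x+|r|h_Gv.$$
This proves (b) for $\Lambda\ge1+|r|h_G$.

For (c), apply (b) to $(b,x^*(b'))$ and to $(b',x^*(b))$, and add. For (d), the point $x^*(b)-y$ is feasible, and adding $y$ to a better point would improve $x^*(b)$. ∎

We fix such a $\Lambda$ with $\Lambda\mu_{\min}\ge8r_{\max}$.

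**Lemma 2.** *Consider instances that satisfy the moment bound, have mean rewards $r$, and have all mean costs at least $\mu_{\min}/2$. For every policy and every $b\ge0$:*

- *(a) For each $i\ge0$, the expected number of pulls made while $s(b_t)\in[i,i+1)$ is at most $C$. Also $\mathbb EN^m\le C(1+s(b))^m$ for $m=1,2,3$.*
- *(b) The cost of the last pull satisfies $\mathbb P(|X_{\rm last}|>L)\le CL^{1-p}$ for all $L>0$.*
- *(c) $V(b)-V(b-y)\le C(1+|y|)$ for all $y\ge0$.*
- *(d) If the arm laws of two such instances are within total variation $\varepsilon$, the values of the policy differ by at most $C\varepsilon(1+s(b))^2$.*

*Proof.* (a) By Hölder's inequality, each pull uses at least $c$ of any given resource with probability at least $c$. So each resource leaves a unit interval after at most $C$ pulls in expectation, and never returns. Likewise, $N$ is stochastically dominated by a sum of at most $C(1+s(b))$ independent geometric variables.

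(b) A pull ends the game only if its cost has norm greater than the current size. By (a) and Markov's inequality, the probability is at most $C\sum_{i\ge0}\max(i,L)^{-p}\le CL^{1-p}$ for $L\ge1$. The case $L<1$ is trivial.

(c) Run any policy for $b$ with budget $b-y$. When the smaller budget is exhausted, the larger one has size at most $|y|$. By (a), it yields at most $C(1+|y|)$ further reward in expectation.

(d) Couple the two runs. They separate with probability at most $C\varepsilon(1+s(b))$. Each then earns at most $C(1+s(b))$ in expectation. ∎

**Lemma 3.** *Let $Z_t$ be i.i.d. centered vectors with $\mathbb E|Z_t|^p\le C$, adapted to a filtration and independent of its past. Put $D(n)=\max_{t\le n}|Z_1+\dots+Z_t|$. Every integrable stopping time $T$ satisfies*
$$\mathbb ED(T)^p\le C\,\mathbb ET.\tag{4}$$
*If $p<2$, then for every integer $A\ge1$ and every $\delta>0$,*
$$\mathbb E\big[T\,\mathbf 1\{D(AT)>\delta T\}\big]\le C_{A,\delta}\,\mathbb ET^{2-p}.\tag{5}$$

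*Proof.* The maximal inequality of Burkholder (1973), applied to each coordinate, gives
$$\mathbb ED(T)^p\le C\,\mathbb E\Big(\sum_{t\le T}|Z_t|^2\Big)^{p/2}\le C\,\mathbb E\sum_{t\le T}|Z_t|^p\le C\,\mathbb ET.$$
For (5), split according to $2^i\le T<2^{i+1}$. Apply Markov's inequality and (4) at the stopping time $A(T\wedge2^{i+1})$. The left side of (5) is then at most
$$C_{A,\delta}\,\mathbb E\sum_{i\ge0}2^{i(1-p)}(T\wedge2^{i+1}).$$
The terms with $2^i\le T$, and those with $2^i>T$, each sum to at most $CT^{2-p}$. ∎

## Appendix B: Proof of Proposition 1

Under any policy, the counts $n$ before the last pull satisfy $S(n)\le b$. Hence $V(b)\le\mathbb EW(b)+r_{\max}$. We prove the second inequality in three steps.

**1. Regular streams.** Let $s=s(b)$, and let $f(n)$ be the objective in (2). Consider the property
$$|S_k(t)-t\mu_k|\le\delta(t+s)\qquad\text{for all }k\text{ and }t.\tag{6}$$
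Suppose that $s\ge1$ and that the actual mean costs are within $\delta/2$ of $\mu$. Applying (4) on dyadic ranges of $t$ shows that (6) fails with probability at most
$$C_\delta\sum_{i\ge0}(2^is)^{1-p}\le C_\delta s^{1-p}.$$

Under (6), Lemma 1(a) gives $|S(n)-\mu n|\le\delta(|n-x^*(b)|+Cs)$. For small $\delta$, Lemma 1(b) then gives
$$f(n)\le\varphi(b)-c|n-x^*(b)|+C\delta s,\qquad f(\lfloor x^*(b)\rfloor)\ge\varphi(b)-C(\delta s+1),\tag{7}$$
with constants independent of $\delta$.

If $x_k^*(b)\ge\gamma s$ and $n_k=0$, then $|n-x^*(b)|\ge\gamma s$. So we can fix $\delta$ and $s_0$ such that, under (6) and for $s\ge s_0$, the supremum in (2) may be restricted to $n_k\ge1$. Set $\delta_0=\min(\delta/4,\mu_{\min}/2)$.

**2. One pull.** Let $W_t$ be (2) evaluated at $b_t$ with the streams unused at time $t$. Suppose that the next pull is of arm $k$ and costs $X$, and put $\ell_t=W_t-r_k-W_{t+1}$.

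The supremum over $n_k\ge1$ in $W_t$ equals $r_k+W_{t+1}$. A vector with $n_k=0$ can be reused in $W_{t+1}$ at an extra penalty of at most $\Lambda|X|$. Thus $0\le\ell_t\le\Lambda|X|$. By Step 1, $\ell_t=0$ if $s=s(b_t)\ge s_0$ and the unused streams satisfy (6).

Property (6) holds if $|X-\mu_k|\le\delta s/2$ and the streams left after this pull satisfy (6) with $\delta/2$ and the same $s$. The latter event is independent of $X$. Also, for $s\ge1$, the moment bound gives $\mathbb E[|X|\mathbf 1\{|X-\mu_k|>\delta s/2\}]\le Cs^{1-p}$. Therefore
$$\mathbb E[\ell_t\mid\text{history}]\le C(1+s(b_t))^{1-p}.$$
By Lemma 2(a), $\mathbb E\sum_{t<N}\ell_t\le C\sum_{0\le i\le s(b)}(1+i)^{1-p}\le C\psi(s(b))$.

**3. The end of the game.** If $b'(j)<0$, then
$$W(b')\le\sum_k\sup_{t\ge0}\{r_kt-\Lambda S_k(t)(j)\}.$$
Truncate the costs at a constant level that leaves their means at least $\mu_{\min}/4$. This increases the right side. The resulting walks have bounded increments and drift at most $-r_{\max}$, so Hoeffding's inequality gives
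$$\mathbb EW(b')^+\le C\qquad\text{for all }b'\not\ge0.\tag{8}$$
Taking expectations in $W_0=\sum_{t<N}(r_{I_{t+1}}+\ell_t)+W_N$ completes the proof. ∎

## Appendix C: Proof of Proposition 2

Let $\overline W$ be (2) evaluated at $\bar b_\tau$, with the first $\tau$ entries of stream $a$ removed. Put $Y=r_a\tau+\overline W^+$. We have $U(b)=\mathbb E[r_a\tau+U(\bar b_\tau)]$, so Proposition 1 and (8) give
$$\mathbb EY\le U(b)+C\,\mathbb E\psi(s(\bar b_\tau)).\tag{9}$$
Since $J_\pi(b)\le\mathbb E[r\cdot n]+r_{\max}$, it remains to compare $r\cdot n$ with $Y$.

**1. The case $n_a\ge\tau$.** The vector $n-\tau e_a$ incurs no penalty in $\overline W$. Hence $r\cdot n\le Y$ and $T\le1+C\overline W^+$.

Proposition 1, Lemma 2(a) and (8) give $\mathbb E[\overline W^+\mid\bar b_\tau]\le C(1+s(\bar b_\tau))$. By concavity of $\psi$,
$$\mathbb E[\psi(T)\mathbf 1\{n_a\ge\tau\}]\le C\,\mathbb E\psi(s(\bar b_\tau)).\tag{10}$$

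**2. The case $n_a<\tau$.** Write $m=n_a$, $n'=n-me_a$, $b'=\bar b_m$ and $x'=x^*(b')$. Since $Y\ge r_am$, we have $r\cdot n-Y\le CT$.

For constants $A$ and $\delta$ chosen below, let $\mathcal T$ be the event that, for all $t\le AT$,
$$|S_k(t)-t\mu_k|\le\delta T\quad(k\ne a),\qquad |S_a(m+t)-S_a(m)-t\mu_a|\le\delta T.$$
We claim that
$$r\cdot n-Y\le C-cT\qquad\text{on }\mathcal T\cap\{n_a<\tau\}.\tag{11}$$
We may assume $T\ge2$. The constants in the rest of this step do not depend on $A$ or on sufficiently small $\delta$.

We have $S(n')\le b'$ and $|n'|\ge T-1$, so $s(b')\ge cT$. The last pull ends the game, so $s(b')\le|S(n')|+|X_{\rm last}|\le CT$. We can therefore fix the integer $A$ so that $|x'|\le AT$.

The rule chooses $a$ at $b'$, so $x'_a\ge cT$, whereas $n'_a=0$. Moreover $|(\mu n'-b')^+|\le K\delta T$. Lemma 1(b) gives
$$r\cdot n'\le\varphi(b')-cT+C\delta T.\tag{12}$$

Next we show that
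$$Y-r_am\ge\varphi(b')-C(1+\delta T).\tag{13}$$
Let $t_0=\lfloor x'_a\rfloor$. There are two possibilities.

- If $\tau-m\le t_0$, use the vector $\lfloor x'\rfloor-(\tau-m)e_a$ in $\overline W$. Its penalty is at most $\Lambda K\delta T$, which gives (13).
- If $\tau-m>t_0$, the rule chooses $a$ at $b''=\bar b_{m+t_0}\ge0$. By Lemma 1(c,d), $x^*(b'')$ is within $C\delta T$ of $x'-t_0e_a$. Hence $x_a^*(b'')\le1+C\delta T$. Faithfulness and Lemma 1(a) give $|x^*(b'')|\le C(1+\delta T)$, and so $|x'-t_0e_a|\le C(1+\delta T)$. Thus $r_at_0\ge\varphi(b')-C(1+\delta T)$, which again gives (13).

Fixing $\delta$ small enough, (12) and (13) prove (11). Together with Step 1, this yields
$$r\cdot n-Y\le C-cT\,\mathbf 1\{n_a<\tau\}+CT\,\mathbf 1_{\mathcal T^c}.\tag{14}$$

**3. The exceptional event.** We show that $\mathbb E[T\mathbf 1_{\mathcal T^c}]\le C\,\mathbb E\psi(T)$. Bounded values of $T$ contribute a constant. For larger $T$, failure of $\mathcal T$ requires one of three events.

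*A stream other than $a$ deviates by more than $\delta T$.* Consider the filtration that reveals stream $a$ and the policy's randomness at time zero, and reveals the $t$-th entry of every other stream at time $t$. The variable $T$ is a stopping time for it. So (5) bounds this contribution by $C\,\mathbb E\psi(T)$.

*The unused part of stream $a$ deviates by more than $\delta T/2$ within $AT$ entries.* Given the history of $\pi$, this has probability at most $CT^{1-p}$ by (4). The contribution is again at most $C\,\mathbb E\psi(T)$.

*The last cost has norm greater than $\delta T/4$.* Apply Lemma 2(b) just before the $2^i$-th pull of an arm other than $a$. The contribution is at most
$$\sum_{i\ge0}2^{i+1}\,\mathbb P\big(T\ge2^i,\ |X_{\rm last}|>\delta2^i/4\big)\le C\sum_{i\ge0}2^{i(2-p)}\,\mathbb P(T\ge2^i)\le C\,\mathbb E\psi(T).$$

**4. Conclusion.** Take expectations in (14) and use Step 3. On $\{n_a\ge\tau\}$, bound the term $\psi(T)$ by (10). On $\{n_a<\tau\}$, use $C\psi(T)\le cT/2+C'$, which holds because $p>1$. Combining the result with (9) proves (3). ∎

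## Appendix D: Proof of Theorem 1

**Lemma 4.** *Suppose that $x^*(B\beta)=He_a$. Let $\bar b_t=B\beta-t\mu_a+z_t$ be a nonincreasing sequence of budgets. A faithful rule chooses $a$ at $\bar b_t$ whenever $H-t>C|z_t|$. Consequently,*
$$s(\bar b_\tau)\le C\big(1+\max_{t\le H}|z_t|\big).$$

*Proof.* For $t\le H$, each coordinate of $\bar b_t$ is at least $\mu_{\min}(H-t)-|z_t|$. When this is positive, Lemma 1(c,d) gives $x_k^*(\bar b_t)\le C|z_t|$ for $k\ne a$. If $H-t$ exceeds a large multiple of $|z_t|$, faithfulness therefore excludes every $k\ne a$.

It follows that $t=\min(\tau,\lfloor H\rfloor)$ satisfies $H-t\le1+C|z_t|$. At that time a binding resource has at most $C(1+|z_t|)$ left. ∎

**Exploration.** The von Bahr–Esseen inequality states that $\mathbb E|\sum_iZ_i|^p\le2\sum_i\mathbb E|Z_i|^p$ for independent centered real variables. So a block mean in round $\ell$ errs by more than $\varepsilon_\ell$ with probability at most $1/4$. By Hoeffding's inequality, the box of that round misses $\theta$ with probability at most $K(d+1)e^{-h/8}\le1/B$.

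Let $\theta'$ be within a small distance $\varepsilon$ of $\theta$, and let $x'$ solve (1) under $\theta'$. Then $|x'|\le Cs(b)$ and $|(\mu x'-b)^+|\le C\varepsilon s(b)$. The point $(1-C\varepsilon)x^*(b)$ is feasible under $\theta'$, so $r\cdot x'\ge\varphi(b)-C\varepsilon s(b)$. By Lemma 1(b),
$$|x'-x^*(b)|\le C\varepsilon s(b)\qquad\text{for all }b\ge0.$$
Since $|x^*(b)|\ge cs(b)$, there is a constant $\ell_0$ such that the test succeeds in round $\ell_0$ whenever that round's box contains $\theta$.

Let $G$ be the event, defined on the streams, that the first $\ell_0$ boxes contain $\theta$. Then $\mathbb P(G^c)\le\ell_0/B$. On $G$, exploration takes $O(\log B)$ pulls, and any rule it returns is $\gamma$-faithful for a fixed $\gamma=\gamma(\theta)$. Its total cost $y$ satisfies $\mathbb E[|y|^p\mathbf 1_G]\le C\log^pB$. Lemma 2(a,c) now gives
$$\mathrm{Reg}(B\beta)\le C\log B+\mathbb E\big[\mathbf 1_G\,(V-U)(B\beta-y)\big].$$

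**Re-solving.** If $p=2$ or the problem is mixed, Proposition 1 finishes the proof. Otherwise write $x^*(B\beta)=He_a$, where $H$ is proportional to $B$. Using the entries of stream $a$ left after exploration, put
$$D=|y|+\max_{t\le2H}|S_a(t)-t\mu_a|.$$
By (4), $\mathbb E[D^p\mathbf 1_G]\le CB$. By Proposition 2, it suffices to bound $\mathbb E[\mathbf 1_G\psi(s(\bar b_\tau))]$.

*Critical regime.* Lemma 4 and Jensen's inequality give the bound $CB^{(2-p)/p}$.

For the other two regimes, suppose that an uncontested resource $j$ minimizes $b(j)/\mu_a(j)$. Every feasible $x$ then satisfies $r\cdot x\le r_ab(j)/\mu_a(j)$, and arm $a$ alone attains this value. So a faithful rule chooses $a$ at $b$ if $s(b)>0$.

*Dominant regime.* This observation always applies. Hence $s(\bar b_\tau)=0$, and the bound is $C$.

*Exposed regime.* Suppose that $D\le\varepsilon B$ for a small constant $\varepsilon$, and that $B$ is large. The sequence $\bar b_t$ then leaves $\mathbb R_+^d$ before time $2H$. Until it does, $\bar b_t(j)/\mu_a(j)$ is minimized only by resources that are binding at $\beta$. These are uncontested, so $s(\bar b_\tau)=0$. Since $\mathbb P(G,\,D>\varepsilon B)\le CB^{1-p}$, the bound is $1+CB^{1-p}B^{2-p}$. ∎

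## Appendix E: Proof of Theorem 2

Here $p<2$. Bounded instances are dense in $\mathcal P(\theta)$: replace all outcomes of large norm by their conditional mean, and apply Jensen's inequality. Fix an instance $P\in\mathcal O$ with $|R|+|X|\le M$. Constants may now also depend on $M$.

### E.1 Perturbations That Preserve the Means

A *jump* with probability $q$ and vector $y\ge0$ adds $y$ to the cost of a pull, independently of everything else, with probability $q$. We give each arm one or two kinds of jump.

Let $m_k$ be the mean cost that the jumps add to arm $k$. To restore the means, we first erase coordinate $j$ of the original cost, independently, with probability $m_k(j)/\mu_k(j)$. Let $P'$ be the bounded instance with erasures and no jumps. It depends only on the vectors $m_k$, which tend to zero in all our constructions.

The instance $Q$ with both erasures and jumps has means $\theta$, and
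$$\operatorname{dist}(P,Q)\le C\sum_{\text{jumps}}q\,(1+|y|)^p.\tag{15}$$

Fix an arm $k_1$ and a number $q>0$. An *opposed pair* $Q^1,Q^2$ adds jumps to the same $P'$, with respective probabilities
$$q_k^1=qr_k(1+\mathbf 1\{k=k_1\}),\qquad q_k^2=qr_k(1+\mathbf 1\{k\ne k_1\}).$$
Superscripts on values and regrets refer to these instances.

**Lemma 5 (Cost of an Unknown Order).** *Fix $\gamma>0$. Consider a sequence of opposed pairs and budgets $b$ such that $s=s(b)\to\infty$, $q\asymp s^{-p}$, and the means of $P'$ tend to $\theta$. Suppose that every jump ends the game, and that $x^*_{k_1}(b),x^*_{k_2}(b)\ge\gamma s$ for some $k_2\ne k_1$. Then eventually every policy satisfies*
$$\mathrm{Reg}^1_\pi(b)+\mathrm{Reg}^2_\pi(b)\ge c\,qs^2.$$

*Proof.* Run $\pi$ on $P'$. Let $Z=\sum_{t\le N}r_{I_t}$, and let $V'$ be the optimal value under $P'$. By Lemma 2(a),
$$J^i_\pi=\mathbb E\sum_{t\le N}r_{I_t}\prod_{l<t}(1-q^i_{I_l})=\mathbb EZ-\mathbb E\sum_{l<t\le N}q^i_{I_l}r_{I_t}+O(q^2s^3).\tag{16}$$
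Since $q_k^1+q_k^2=3qr_k$, the order of the pulls drops out of the sum:
$$J^1_\pi+J^2_\pi=2\,\mathbb EZ-\tfrac32q\,\mathbb EZ^2+o(qs^2).\tag{17}$$
We have $\mathbb EZ^2\ge(\mathbb EZ)^2$. Also $z\mapsto2z-\frac32qz^2$ is eventually increasing on $[0,V']$, because $qV'\to0$. Hence, uniformly in $\pi$,
$$J^1_\pi+J^2_\pi\le2V'-\tfrac32qV'^2+o(qs^2).\tag{18}$$

Let $m=\lfloor\kappa s\rfloor$ for a small constant $\kappa$. Policy $\pi_1$ pulls $k_2$ for $m$ steps, then $k_1$ for $m$ steps, and then follows a faithful rule. Policy $\pi_2$ reverses the first two blocks. These blocks cost at most $2M\kappa s$ under $P'$. By Lemma 1(c), both policies are therefore faithful with a fixed parameter.

Since $P'$ is bounded, Proposition 1 applies to it with moment order $2$. Under $\pi_1$ it gives
$$\mathbb EZ\ge\mathbb EW(b)-C\log s\ge V'-C\log s.$$
Applying (7) with arbitrarily small $\delta$ shows that $(W(b)-\varphi(b))/s\to0$ in probability. As $W(b)\ge0$, we get $V'\ge\mathbb EZ\ge\varphi(b)-o(s)$. Moreover $Z\le W(b)+r_{\max}$, and $Z/s$ is bounded in $L^3$. Thus
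$$\mathbb EZ^2\le\varphi(b)^2+o(s^2)\le V'^2+o(s^2).$$
Since $\log s=o(qs^2)$, equation (17) shows that $\pi_1$ attains (18) up to $o(qs^2)$.

On the same streams, $\pi_1$ and $\pi_2$ differ only in the order of the first two blocks. By (16),
$$J^2_{\pi_2}-J^2_{\pi_1}=q\,r_{k_1}r_{k_2}m^2+o(qs^2).$$
So $V^1+V^2\ge J^1_{\pi_1}+J^2_{\pi_2}$ exceeds the right side of (18) by at least $cqs^2$. ∎

The lemma holds along every such sequence, so it can be applied uniformly to random budgets. We use it as follows.

Let $\sigma\le n_0$ be a stopping time, where $qn_0\le C$. Suppose that, when the opposed jumps are suppressed, there is probability at least $\alpha$ that $b_\sigma$ is a budget from which the two regrets of every policy sum to at least $\Delta$. Then
$$\mathrm{Reg}^1_\pi(B\beta)+\mathrm{Reg}^2_\pi(B\beta)\ge c\,\alpha\Delta.\tag{19}$$
Indeed, the regret of $\pi$ is at least the expected regret of its continuation from $\sigma$, because the oracle may follow $\pi$ until $\sigma$. Under either $Q^i$, the law of the history up to $\sigma$ dominates $(1-2qr_{\max})^{n_0}\ge c$ times its law with the opposed jumps suppressed.

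### E.2 The Mixed Regime

Choose two arms $k_1,k_2$ used by $x^*(\beta)$, and any resource $j$. Let $q=\varepsilon B^{-p}$ and $A=2r_{\max}\beta(j)+1$. Give arm $k$ in $Q^i$ the jump vector $(ABq/q_k^i)e_j$.

Both instances add the same mean $ABq\,e_j$, and every jump exceeds $B\beta(j)$. By (15), both lie in $\mathcal O$ when $\varepsilon$ is a small constant. Lemma 5 shows that one of them has regret at least $c\varepsilon B^{2-p}$.

### E.3 The Exposed Regime

Let $a$ be the arm used by $x^*(\beta)$, and let $j$ be contested. Decrease $\beta(j)$ toward zero. Eventually $j$ is the only binding resource, and the solution uses the arm with the best rate on $j$, which is not $a$. The solution is continuous and nonzero along the way. Hence $\beta'=\beta-te_j$ is positive and mixed for some $t>0$.

Use the opposed pair of Section E.2, with $k_1,k_2$ chosen from the support of $x^*(\beta')$. In both instances, give every arm a second jump, called a *trigger*, with vector $tBe_j$ and probability $q_0=\varepsilon'q$, where $\varepsilon'\le1$. Both instances lie in $\mathcal O$ for small $\varepsilon$.

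Let $\sigma$ be the time of the first trigger, capped at $\lfloor\kappa B\rfloor$ for a small constant $\kappa$. With the opposed jumps suppressed, a trigger occurs by then with probability at least $cq_0B$, whatever the policy does. On that event $|b_\sigma-B\beta'|\le M\kappa B$, so $b_\sigma$ satisfies the hypotheses of Lemma 5.

Without further triggers, the two regrets from $b_\sigma$ would sum to at least $cqB^2$. By Lemma 2(d), further triggers change this sum by at most $Cq_0B^2$. Choose $\varepsilon'$ small enough to retain half of it. Then (19) gives a total regret of at least
$$c\,q_0B\cdot qB^2=c\,\varepsilon'\varepsilon^2B^{3-2p}.$$

### E.4 The Critical Regime

We use three instances. The first penalizes pulling other arms early. The other two form an opposed pair, which penalizes a policy that waits.

**Construction.** Write $x^*(B\beta)=He_a$, and let $j$ be contested and binding. Some other resource $j'$ is also binding. Otherwise, exchanging a little of $a$ for an arm with a better rate on $j$ would improve the solution.

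Let $v_k$ be $\mu_k$ with coordinate $j$ set to zero. Put
$$L=(\varepsilon B)^{1/p},\qquad w=L/H,\qquad A=A_0/\varepsilon,\qquad q=1/(A_1AH).$$
The large constants $A_0,A_1$, and a small constant $\delta$, will be chosen independently of $\varepsilon$. We then take $\varepsilon$ small, and finally let $B\to\infty$. Constants that depend on $\varepsilon$ carry a subscript.

In $Q^0$, arm $k$ has the jump $Lv_k$ with probability $1/H$. Let $Q^1,Q^2$ be the opposed pair with $k_1=a$ and jump vectors $wv_k/q_k^i$. All three instances add the mean $wv_k$, so they share the same $P'$. By (15), their distances from $P$ are at most
$$C\varepsilon+C(A_1A)^{p-1}\varepsilon=O(\varepsilon^{2-p}).$$
So all three lie in $\mathcal O$ for small $\varepsilon$.

Run $\pi$ on $P'$, and let $m_0=\lfloor H-AL\rfloor$. Let $\sigma\le H$ be the first time at which $\pi$ has made $m_0$ pulls of $a$, has made $\lceil\delta L\rceil$ pulls of other arms, or has ended the game.

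Let $\mathcal N$ be the event that all partial sums of the $P'$ streams, up to index $H$, are within $\sqrt B\log B=o(L)$ of their means. Its probability tends to one. On $\mathcal N$, the game has not ended by time $\sigma$, because every resource has at least $\mu_{\min}AL-M\delta L-o(L)>0$ left. Therefore one of the following two cases, intersected with $\mathcal N$, has probability at least $1/3$.

**Case 1: the count of $a$ reaches $m_0$ first.** Then $b_\sigma$ is within $M\delta L+o(L)$ of
$$b^\circ=B\beta-m_0\mu_a+Lv_a.$$
Put $y_0=H-m_0\in[AL,AL+1]$. The plan $y_0e_a$ exhausts resource $j$ of $b^\circ$ and leaves at least $\mu_{\min}L$ of every other resource. We may therefore transfer $cL$ units of resource $j$ to an arm with a better rate on $j$. This shows that $\varphi(b^\circ)\ge r_ay_0+cL$.

Every feasible plan has $x_a\le y_0$, so $x^*_{k_2}(b^\circ)\ge cL$ for some $k_2\ne a$. Also $x_a^*(b^\circ)\ge y_0-CL$ by Lemma 1(c,d). Fix $\delta$ small enough that, by Lemma 1(c), both coordinates of $x^*(b_\sigma)$ are at least $cL$.

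We also have $cAL\le s(b_\sigma)\le b_\sigma(j')\le CAL$. Each opposed jump uses at least $A_1AL\mu_{\min}/(2r_{\max})$ of resource $j'$, so it ends the game when $A_1$ is large. Lemma 5 applies, with $\gamma$ depending on $\varepsilon$. By (19),
$$\mathrm{Reg}^1_\pi(B\beta)+\mathrm{Reg}^2_\pi(B\beta)\ge c_\varepsilon\,qL^2\ge c_\varepsilon B^{2/p-1}.$$

**Case 2: the other arms reach $\lceil\delta L\rceil$ pulls first.** Obtain the $Q^0$ streams by adding independent jumps to the $P'$ streams. Consider the event that:

- the first $\lceil\delta L\rceil$ entries of each stream other than $a$ have no jump; and
- the first $\lfloor H\rfloor$ entries of stream $a$ have exactly one jump, at an index in $(m_0,m_0+AL/2]$.

This event has probability at least $cAL/H$ and is independent of the $P'$ streams and the policy's randomness. Intersect it with $\mathcal N$ and Case 2. The runs on $P'$ and $Q^0$ then agree through time $\sigma$, so $T\ge\delta L$.

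We check that $n_a<\tau$ on this event, where $\tau$ is defined by the rule that pulls the largest coordinate of $x^*$. Write $\bar b_t=B\beta-t\mu_a+z_t$. Before the jump, $|z_t|\le CL$ and $H-t\ge AL/2$. From the jump until time $H$,
$$z_t=(tw-L)v_a+o(L)=o(L),$$
because $w\to0$ and $H-t\le AL+1$. For large $A$, Lemma 4 gives $\tau\ge H-o(L)$.

On the other hand, by time $\sigma$ the other arms have used at least $\mu_{\min}\delta L-o(L)$ of resource $j$. That resource is binding and has no erasures. Hence $n_a\le H-c\delta L<\tau$.

Since $\delta$ is a fixed constant and $L^p=\varepsilon B$, we conclude that
$$\mathbb E^0[T\,\mathbf 1\{n_a<\tau\}]\ge cAL^2/H\ge cA_0L^{2-p}.$$

Under $Q^0$, the expected number of jumps in the first $\lfloor H\rfloor$ entries of stream $a$ is at most one. Thus $\mathbb E^0\max_{t\le H}|z_t|\le C(L+\sqrt B)\le CL$ for large $B$. Lemma 4 and Jensen's inequality give $\mathbb E^0\psi(s(\bar b_\tau))\le CL^{2-p}$. Proposition 2 now yields
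$$\mathrm{Reg}^0_\pi(B\beta)\ge U(B\beta)-J^0_\pi(B\beta)\ge(cA_0-C)L^{2-p}.$$
The constants $c,C$ here do not depend on $A_0$, $A_1$ or $\varepsilon$. For large $A_0$, the right side is at least $L^{2-p}=c_\varepsilon B^{2/p-1}$. This proves part 1 of the theorem.

### E.5 Fixed Instances

For each integer $m\ge1$, let
$$\mathcal O_m=\{P\in\mathcal P(\theta):\ \mathrm{Reg}^P_{\pi_B}(B\beta)>m\,g(B)\text{ for some }B\ge m\}.$$
By Lemma 2(d), the regret at a fixed budget is continuous in $P$, so $\mathcal O_m$ is open. By part 1 and $g(B)=o(B^\rho)$, it is dense. Every instance in the residual set $\bigcap_m\mathcal O_m$ satisfies part 2. ∎
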